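# On the Difficulty of Fitting Non-Euclidean Balls

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how the cost of fitting a ball to labeled data depends on the norm. When a Euclidean ball separates a sample, linear programming finds one. We prove that the other $\ell_p$ norms behave in the opposite way. Let $p\ge1$ be any rational other than 2, and let $\epsilon>0$. Unless NP=RP, no polynomial time algorithm, given $m$ examples that are *perfectly* separated by an $\ell_p$ ball, finds a ball that agrees with more than $m/2+m^\epsilon$ of them. A constant hypothesis already agrees with $m/2$. The result holds even if the algorithm may rescale the axes, and it rules out weak learning by Boolean functions of polynomially many balls. Its proof does not use the PCP theorem.

The norm $\ell_\infty$ exhibits a third behavior. On separable samples an agreement rate of $9/11$ is attainable in polynomial time, while $8/9+\epsilon$ is NP-hard. A constant margin reverses the picture: it yields an approximation scheme for every finite $p$, and leaves $\ell_\infty$ hard.

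## 1 INTRODUCTION

Ben-David, Eiron and Long [1] proved that agreement with a sample is hard to approximately maximize using monomials, hyper-rectangles, Euclidean balls or half-spaces. They stressed that their hard samples are well clustered, each being separated by a ball in the Euclidean or the $\ell_\infty$ metric. They also noted that, in all of their examples, a class that fits the data exactly is easy to use, and asked whether this is so in general [1, footnote 3].

Suppose, then, that a learner knows that its data are separated by a ball, and knows the norm. Can it find the ball? We study the following problem:

> *given a sample that some $\ell_p$ ball classifies without error, find an $\ell_p$ ball that classifies as much of the sample as possible.*

There is reason for optimism. Euclidean balls and axis-aligned ellipsoids can be fitted by linear programming, and hyper-rectangles by taking a bounding box [3]. The axis-aligned $\ell_p$ ellipsoids interpolate between these easy classes. Nevertheless, we show that for every finite rational $p\neq2$ essentially nothing can be done.

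The constants of [1] have since been made optimal. Feldman, Gopalan, Khot and Ponnuswami [7], for monomials and half-spaces, and Guruswami and Raghavendra [9], for half-spaces, showed that agreement rate $1-\epsilon$ is NP-hard to distinguish from $1/2+\epsilon$. These results require noise, since the classes involved are easy on clean data.

Hardness on clean data goes back to Pitt and Valiant [14], whose examples include threshold functions with Boolean weights. Closest to our problem, Eiben, Ganian, Kanj, Ordyniak and Szeider [6] proved that exact separation by a Hamming ball is NP-complete. In both cases the parameters are restricted to be Boolean. Once the center may be real, a ball over $\{0,1\}^d$ is just a half-space, and the difficulty disappears. Khot and Saket [12] proved that, on samples separated by an intersection of two half-spaces, agreement rate $1/2+\epsilon$ is hard to attain with any function of constantly many half-spaces, for constant $\epsilon$. Our theorem is of this type, with advantage $m^{\epsilon-1}$ and polynomially many constituents. The VC dimension of $\ell_p$ balls was studied recently by Bhusal et al. [2]. We know of no earlier result on the approximability of fitting them to separable data.

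Several of our tools are borrowed. Encoding an equation by two nearby, oppositely labeled points appears in [9, 12]. Our amplification step is an anti-concentration argument in the tradition of Littlewood and Offord. Bounding a sublevel set by excluding rectangles from it is an idea of Carbery, Christ and Wright [4]. Håstad, Phillips and Safra [11] gave an early example, for quadratic equations, of strong inapproximability without PCPs. The new ingredients are a gadget that forces a *real* center to be Boolean whenever $p\ne2$, and a way to amplify it that is sound against arbitrarily distant centers and arbitrary weights.

Section 2 contains definitions, and Section 3 states the results. Section 4 treats finite $p$ and Section 5 treats $p=\infty$. Section 6 discusses margins and model selection.

## 2 PRELIMINARIES

A *sample* is a finite multi-set of examples from $\mathbf Q^d\times\{0,1\}$, and $m$ denotes its size. A set *agrees* with $(x,1)$ if it contains $x$, and with $(x,0)$ if it does not. It *separates* a sample if it agrees with every example. The exponent $p$ is fixed throughout, and is either a rational number at least 1 or $\infty$.

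**Definition 1** *An $\ell_p$ ball is a set $\{x:\|x-c\|_p\le r\}$. A* cube *is an $\ell_\infty$ ball. For finite $p$, an $\ell_p$* ellipsoid *is a set*
$$\Big\{x:\sum_i\lambda_i|x_i-c_i|^p\le\theta\Big\}$$
*with real $c_i$ and $\theta$, and weights $\lambda_i\ge0$.*

Algorithms output rational parameters, written in binary. The *oscillation* of a function on an interval is its maximum minus its minimum there.

Our reductions start from E3-SAT, in which each clause has three literals on distinct variables. The following theorem of Håstad [10] is used only for Theorems 5 and 6.

**Theorem 2** *For any $\epsilon>0$, it is NP-hard to distinguish satisfiable E3-SAT instances from those in which every assignment violates at least a $1/8-\epsilon$ fraction of the clauses.*

We also need a special case of a theorem of Goldberg and Jerrum [8].

**Theorem 3** *Let $\mathcal C_d$ be a class of subsets of $\mathbf R^d$ described by polynomially many real parameters. If membership is expressed by an existential formula over the reals of polynomial size and constant degree, then the VC dimension of $\mathcal C_d$ is polynomial in $d$.*

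This applies to $\ell_p$ ellipsoids. If $p=\alpha/\beta$, membership says that there are $y_i\ge0$ with $y_i^{2\beta}=(x_i-c_i)^{2\alpha}$ and $\sum_i\lambda_iy_i\le\theta$.

## 3 MAIN RESULTS

Our main result is the following.

**Theorem 4** *Let $p\ne2$ be finite and let $\epsilon>0$. Unless NP=RP, no randomized polynomial time algorithm, given a sample separable by an $\ell_p$ ball, finds with probability at least $2/3$ an $\ell_p$ ellipsoid that agrees with more than $m/2+m^\epsilon$ examples. More generally, none finds a Boolean function of any number $q$ of $\ell_p$ ellipsoids that agrees with more than $m/2+qm^\epsilon$ examples.*

The coordinates in the hard samples can be taken to be integers bounded by a polynomial in $m$. For constant advantage the reduction is deterministic.

**Theorem 5** *Let $p\ne2$ be finite and let $\epsilon>0$. Unless P=NP, no polynomial time algorithm, given a sample separable by an $\ell_p$ ball, finds an $\ell_p$ ellipsoid that agrees with more than $(1/2+\epsilon)m$ examples.*

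Cubes lie strictly between the two extremes.

**Theorem 6** *Given a sample separable by a cube, a cube that agrees with at least $9m/11$ examples can be found in polynomial time. For any $\epsilon>0$, finding one that agrees with more than $(8/9+\epsilon)m$ examples is NP-hard. This is so even when some cube of radius 1 contains the positive points and all negative points are at distance 2 from its center.*

For finite $p$, in contrast, a margin removes the difficulty.

**Theorem 7** *Let $p$ be finite and fix rational $\mu,\epsilon\in(0,1)$. Suppose that all positive points are within $\ell_p$ distance 1 of some unknown center, and all negative points are at distance at least $1+\mu$ from it. A randomized polynomial time algorithm finds an $\ell_p$ ball whose expected number of agreements is at least $(1-\epsilon)m$.*

## 4 BALLS AND ELLIPSOIDS FOR FINITE $p$

In this section $p\ne2$ is finite. Constants depend only on $p$ unless we say otherwise.

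### 4.1 GADGET CONSTRUCTION

Let $I$ be an E3-SAT instance with $M$ clauses. We first form a ground set of size $n=O(M)$. It contains two elements $o,\bar o$, both literals of each variable, and eight new elements $y_1,\bar y_1,\dots,y_4,\bar y_4$ for each clause. For a clause $C=\ell_1\vee\ell_2\vee\ell_3$, let $\phi(C)$ consist of eleven sets:

- the eight 2-sets $\{v,\bar v\}$, for $v\in\{o,\ell_1,\ell_2,\ell_3,y_1,y_2,y_3,y_4\}$;
- the three 4-sets $\{o,\bar\ell_1,y_1,y_2\}$, $\{o,\ell_2,y_2,y_3\}$ and $\{o,\bar\ell_3,y_3,y_4\}$.

Let $\Phi$ be the list of all $11M$ sets, with repetitions. A vector $s\in\{-1,1\}^n$ *bisects* a set $e$ if $\sum_{i\in e}s_i=0$. The assignment *induced* by $s$ makes a variable $v$ true when $s_v=s_o$. The next lemma is the familiar reduction to one-in-three satisfiability (see [15]).

**Lemma 8** *If $I$ is satisfiable, some $s$ bisects every set in $\Phi$. If $s$ bisects every set in $\phi(C)$, its induced assignment satisfies $C$.*

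**Proof:** Call an element true if it has the same sign as $o$. Bisecting the 2-sets makes complementary elements opposite. Bisecting a 4-set makes exactly one of its elements other than $o$ true. If $\ell_1$ and $\ell_3$ are false, the first and third 4-sets force all the $y_i$ to be false, and the second then forces $\ell_2$ to be true.

Conversely, take a satisfying assignment. If $\ell_2$ is true, make $y_2,y_3$ false and put $y_1=\ell_1$, $y_4=\ell_3$. If $\ell_2$ is false and $\ell_1$ is true, make $y_2$ true and $y_1,y_3$ false, and put $y_4=\ell_3$. The remaining case is symmetric. ∎

We now turn the sets into points. Define
$$\psi(t)=\frac{|t-1|^p+|t+1|^p}{2}-1 .$$
This function is even, convex and nonnegative, with $\psi(0)=0$. Let the integer $L$ be a Lipschitz constant for $4\psi$ on $[-3,3]$.

The construction has integer parameters $k,N\ge2$. Put $R=3Lk+1$ and $\eta=(2RN)^{-b}$, where $b$ is a sufficiently large integer constant. Let $T$ be the set of $6N$ odd multiples of $1/(2N)$ in $[-3,3]$. We generate two examples in $\mathbf R^{kn+1}$ as follows.

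1. Choose $e_1,\dots,e_k\in\Phi$ and $t_1,\dots,t_k\in T$ uniformly and independently. Let $x=(t_1\mathbf 1_{e_1},\dots,t_k\mathbf 1_{e_k})$, where $\mathbf 1_e\in\{0,1\}^n$ is the indicator vector of $e$. We call the $k$ parts of $x$ its *blocks*.
2. Let $u=R-\sum_j|e_j|\psi(t_j)$ and $z=u^{1/p}$. Both lie in $[1,R]$. Compute a multiple $\tilde z$ of $\eta$ with $|\tilde z-z|\le\eta$.
3. Output $(x,\tilde z-2\eta)$ with label 1, and $(x,\tilde z+2\eta)$ with label 0.

We call these two examples *twins*. A set *splits* them if it contains exactly one of their points.

**Lemma 9** *If $I$ is satisfiable, there is an $\ell_p$ ball that agrees with every example the procedure can output.*

**Proof:** Let $s$ bisect every set, and let $c=(s,\dots,s,0)$. For $e\in\Phi$ we have $\|t\mathbf 1_e-s\|_p^p=n+|e|\psi(t)$. Hence, for $z'>0$,
$$\|(x,z')-c\|_p^p=kn+R+(z')^p-z^p .$$
Since $0<\tilde z-2\eta<z<\tilde z+2\eta$, the ball of radius $(kn+R)^{1/p}$ around $c$ agrees with both twins. ∎

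### 4.2 ANALYZING A SINGLE BLOCK

The following lemma is the only place where we use $p\ne2$.

**Lemma 10** *For every $\tau>0$ there is $\delta>0$ with the following property. Suppose that $\lambda,\lambda'\ge0$, that $c,c'\in\mathbf R$, and that*
$$\lambda|t-c|^p+\lambda'|t-c'|^p-|t-1|^p-|t+1|^p$$
*has oscillation less than $\delta$ on $[-2,2]$. Then $(\lambda,\lambda',c,c')$ is coordinatewise within $\tau$ of $(1,1,1,-1)$ or of $(1,1,-1,1)$.*

**Proof:** Write $F(t)=\lambda|t-c|^p+\lambda'|t-c'|^p$ and $H(t)=|t-1|^p+|t+1|^p$. Consider a sequence of parameters along which the oscillation of $F-H$ tends to zero. After adding suitable constants to the functions $F$, they converge to $H$ uniformly on $[-2,2]$. It suffices to find a subsequence of the parameters converging to one of the two stated points. We may assume that $c$ and $c'$ converge in $[-\infty,\infty]$. We first show that their limits are $1$ and $-1$, in some order.

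Suppose that $p$ is an even integer, so $p\ge4$. Let $m_j=\lambda c^j+\lambda'(c')^j$. Comparing the coefficients of $t^p,\dots,t^{p-3}$, none of which is the constant term, gives $(m_0,m_1,m_2,m_3)\to(2,0,2,0)$. The numbers $\sigma=c+c'$ and $\pi=cc'$ satisfy
$$m_2=\sigma m_1-\pi m_0,\qquad m_3=\sigma m_2-\pi m_1 .$$
The determinant of this linear system tends to 4. Thus $\sigma\to0$ and $\pi\to-1$, as required.

Suppose that $p$ is not an even integer, and that neither limit is 1. For some $\rho\in(0,1)$, both centers are eventually at distance at least $2\rho$ from 1. On $J=[1-\rho,1+\rho]$, direct differentiation of the two summands gives
$$0\le F''(t)\le3^pF''(t')\quad\text{and}\quad|F^{(j)}(t)|\le C_jF''(t)\qquad(t,t'\in J,\ j\ge2),$$
where $C_j$ depends only on $j$, $p$ and $\rho$. The second difference $F(1+\rho)-2F(1)+F(1-\rho)$ converges, and it equals $\rho^2F''(t')$ for some $t'\in J$. So every derivative of order at least 2 is bounded on $J$, uniformly along the sequence. By the Arzelà–Ascoli theorem, $H$ is infinitely differentiable at 1. This is false. Hence one limit is 1, and by symmetry the other is $-1$.

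Finally, $|t-1|^p$, $|t+1|^p$ and the constant function are linearly independent on $[-2,2]$. Choose three points at which their matrix of values is invertible. Evaluating at these points gives linear systems for $\lambda$, $\lambda'$ and the added constant, whose matrices converge to an invertible one. Therefore $\lambda,\lambda'\to1$. ∎

Fix $\tau\in(0,1/2)$ so small that
$$\big|\lambda|t-c|^p-|t-s|^p\big|\le1/8$$
whenever $s,t\in\{-1,1\}$, $|\lambda-1|\le\tau$ and $|c-s|\le\tau$. Fix a corresponding $\delta\le1$ from Lemma 10.

For the rest of this subsection, fix arbitrary weights $\lambda_i\ge0$ and centers $c_i$ for one block, and put
$$f(e,t)=\sum_{i=1}^n\lambda_i\,|t\mathbf 1_e(i)-c_i|^p,\qquad g(e,t)=f(e,t)-|e|\psi(t).$$
Call $e$ *loose* if $g(e,\cdot)$ has oscillation at least $\delta$ on $[-2,2]$.

**Lemma 11** *If every assignment violates at least $\gamma M$ clauses, then at least $\gamma M$ entries of $\Phi$ are loose.*

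**Proof:** Let $s_i=1$ if $c_i\ge0$, and $s_i=-1$ otherwise. We show that $\phi(C)$ has a loose set whenever the induced assignment violates $C$.

Suppose that none of its 2-sets is loose. By Lemma 10, $s$ bisects all of them, and each of their elements has $|\lambda_i-1|\le\tau$ and $|c_i-s_i|\le\tau$. By Lemma 8, some 4-set $e\in\phi(C)$ is not bisected. The difference $g(e,1)-g(e,-1)$ is within 1 of
$$\sum_{i\in e}\big(|1-s_i|^p-|1+s_i|^p\big)=-2^p\sum_{i\in e}s_i,$$
which has absolute value at least 4. So $e$ is loose. ∎

Because $t$ varies along a segment, a loose set produces many different values. Put $\kappa=\delta/(4L+4)$, and assume from now on that $N\ge(4L+2)/\delta$.

**Lemma 12** *If $e$ is loose, there are at least $\kappa N$ points of $T$ at which the values of $g(e,\cdot)$ are pairwise at least $1/N$ apart. If $p=1$, the same conclusion holds for $f(e,\cdot)+|e|\psi$, for every $e$.*

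**Proof:** The function $f(e,\cdot)$ is convex. Suppose that it is not $(L+1)$-Lipschitz on $[-2,2]$. Then its slope exceeds $L+1$ throughout $[2,3]$, or is below $-(L+1)$ throughout $[-3,-2]$. On that interval $g(e,\cdot)$ is monotone, with slope at least 1 in absolute value. The $N$ points of $T$ in the interval suffice.

Otherwise $g(e,\cdot)$ is $(2L+1)$-Lipschitz on $[-2,2]$. Its values on $T\cap[-2,2]$ span an interval of length at least $\delta-(2L+1)/N\ge\delta/2$, and leave no gap longer than $(2L+1)/N$. Select the smallest value, and then repeatedly the smallest value that exceeds the previous one by at least $1/N$. Each step advances by at most $(2L+2)/N$, so at least $\kappa N$ values are selected.

If $p=1$, then $\psi(t)=\max\{|t|-1,0\}$. The convex function $f(e,\cdot)$ is nondecreasing on $[0,3]$ or nonincreasing on $[-3,0]$. So $f(e,\cdot)+|e|\psi$ has slope at least 2 on $[2,3]$, or at most $-2$ on $[-3,-2]$. ∎

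### 4.3 ANALYZING THE REDUCTION

Assume that every assignment violates at least $\gamma M$ clauses, where $\gamma>0$. Fix an $\ell_p$ ellipsoid $G$ in $\mathbf R^{kn+1}$. Let $f_j$ and $g_j$ be the functions of Section 4.2 for the weights and centers of its $j$th block.

**Lemma 13** *For any interval $W$ of length less than $1/N$,*
$$\Pr\Big[\sum_jg_j(e_j,t_j)\in W\Big]\le\exp(-\kappa\gamma k/66)+\frac1{\kappa N}.$$
*If $p=1$, the same bound holds for $\sum_j\big(f_j(e_j,t_j)+|e_j|\psi(t_j)\big)$.*

**Proof:** For each block and each set that is loose in that block, fix a subset of $T$ as in Lemma 12. Call block $j$ *active* if $e_j$ is loose and $t_j$ lies in the chosen subset. Blocks are active independently, each with probability at least $(\gamma/11)(\kappa/6)$. So the first term bounds the probability that none is active.

Otherwise, condition on the index $j$ of the first active block, on $e_j$, and on all other blocks. Then $t_j$ is uniform over at least $\kappa N$ points, and at most one of them puts the sum in $W$. The second claim follows in the same way, treating every set as loose. ∎

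It remains to control the last coordinate, which all the blocks share.

**Lemma 14** *The probability that $G$ splits the twins is at most*
$$2\exp(-\kappa\gamma k/66)+\frac2{\kappa\sqrt N}.$$

**Proof:** If the last coordinate has weight 0, then $G$ never splits twins. So normalize this weight to 1, and let $w$ be the last coordinate of the center. Put
$$A(u)=|u^{1/p}-w|^p,\qquad\Lambda=(1+|w|)^{p-1},\qquad\xi=3p\eta(R+1)^{p-1}.$$
If $G$ splits the twins, then by continuity $\sum_jf_j(e_j,t_j)+|z'-w|^p=\theta$ for some $z'$ with $|z'-z|\le3\eta$. By the mean value theorem,
$$\Big|\sum_jf_j(e_j,t_j)+A(u)-\theta\Big|\le\xi\Lambda .\tag{1}$$
We bound the probability of (1). By choosing $b$ large, we can make $\xi$ smaller than any fixed negative power of $RN$. Let $w_0=1/(8pN(R+1)^{p-1})$.

*Case 1: $|w|\le w_0$.* Here $|A(u)-u|\le1/(8N)$ and $\xi\Lambda\le1/(8N)$. Thus (1) puts $\sum_jg_j(e_j,t_j)$ within $1/(4N)$ of $\theta-R$, and Lemma 13 applies.

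*Case 2: $p=1$.* Here $\Lambda=1$ and $A(u)=\pm(u-w)$. So (1) puts one of the two sums in Lemma 13 into a fixed interval of length $2\xi<1/N$. A union bound finishes this case.

*Case 3: $p>1$ and $|w|>w_0$.* Condition on everything except $|t_1|$ and $|t_2|$. These are independent and uniform over $3N$ values each. Form the bipartite graph of pairs $(|t_1|,|t_2|)$ that satisfy (1). We claim that it has no 4-cycle. It then has at most $2(3N)^{3/2}$ edges [13], so (1) has probability at most $2/\sqrt{3N}$.

Let $h=\min\{1,\psi(1/N)\}$. Since $\psi''(0)=p(p-1)>0$, we have $h=\Omega(N^{-2})$. By convexity, distinct values of $|t_j|$ give values of $\psi$ at least $h$ apart. The values of $u$ on a 4-cycle would therefore be $u_0$, $u_0+\alpha$, $u_0+\beta$ and $u_0+\alpha+\beta$, with $\alpha,\beta\ge h$. In the alternating sum of the four expressions in (1), all the $f_j$ and $\theta$ cancel. As $A'$ is absolutely continuous, we obtain
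$$\Big|\int_0^\alpha\!\!\int_0^\beta A''(u_0+v+v')\,dv'\,dv\Big|\le4\xi\Lambda .\tag{2}$$
Writing $z=u^{1/p}$, we compute, for $z\ne w$,
$$A''(u)=\frac{p-1}{p}\,w\,z^{1-2p}\,|z-w|^{p-2}.$$
The integrand therefore has constant sign.

Let $\rho=h/(4pR)$. Since $du/dz\le pR$, the values of $u$ with $|z-w|<\rho$ have measure at most $h/2$. So $|z-w|\ge\rho$ on a part of $[0,h]^2$ of area at least $h^2/2$. On that part, the inequality $1+|w|\le2R+|z-w|$ gives
$$\frac{\rho}{3R}\le\frac{|z-w|}{1+|w|}\le R .$$
Also $|w|/(1+|w|)\ge w_0/2$, and $|p-2|\le p$. The left side of (2) is thus at least
$$\frac{h^2}2\cdot\frac{p-1}p\cdot\frac{w_0}2\cdot R^{1-2p}\Big(\frac\rho{3R}\Big)^p\Lambda\ \ge\ (RN)^{-O(1)}\Lambda .$$
The exponent does not depend on $b$ or on $G$. For large $b$ this contradicts (2), proving the claim. ∎

Next we pass from a single ellipsoid to all of them.

**Lemma 15** *Let $\epsilon>0$, and let $a$ be a sufficiently large integer, depending on $p$ and $\epsilon$. Put $k=M^2$, $m=2M^a$ and $N=m^3$, and form a sample from $m/2$ independent pairs of twins. If $I$ is unsatisfiable and $M$ is large enough, then with probability at least $7/8$ no $\ell_p$ ellipsoid splits more than $m^\epsilon/2$ pairs.*

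**Proof:** Lemma 14 with $\gamma=1/M$ shows that each ellipsoid splits a random pair with probability at most $1/m$. The dimension is $O(M^3)$. By Theorem 3, the VC dimension $V$ is at most $M^{O(1)}$, with an exponent independent of $a$. Let $B=V\log_2(2m+1)+4$.

We use the double-sample argument (see [3]). Draw a second sample of the same size. An ellipsoid that splits at least $B$ pairs of the first sample splits none of the second with probability at least $1/2$. By Sauer's lemma, ellipsoids induce at most $(2m+1)^V$ dichotomies of the combined sample. Swap corresponding pairs between the two samples at random. For a fixed dichotomy that splits at least $B$ pairs, all of these land in the first sample with probability at most $2^{-B}$.

Hence some ellipsoid splits at least $B$ pairs of the first sample with probability at most $2(2m+1)^V2^{-B}=1/8$. For large $a$ we have $B\le m^\epsilon/2$. ∎

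When $p$ is not an integer, testing membership exactly involves sums of radicals. The next lemma avoids this.

**Lemma 16** *Given a sample of twins and an ellipsoid $G$ with rational parameters, one can in polynomial time find an ellipsoid that splits at least half as many pairs as $G$, and count the pairs that it splits.*

**Proof:** Write $G=\{x:F(x)\le\theta\}$. Twins differ in only one coordinate, and $r^p-s^p\ge(r-s)^p$ for $r\ge s\ge0$. So we can compute a rational $\zeta>0$ of polynomial length such that the values of $F$ on any split pair differ by at least $\zeta$.

By evaluating $F$ numerically, find $\theta'\in(\theta-\zeta/3,\theta)$ and $\theta''\in(\theta,\theta+\zeta/3)$ at distance $\Omega(\zeta/m)$ from all $m$ values of $F$. Numerical evaluation decides membership for these two thresholds. Each pair split by $G$ is split by at least one of them. ∎

**Proof of Theorem 4:** A Boolean function of ellipsoids agrees with exactly one member of any pair that none of the ellipsoids splits. So if a function of $q$ ellipsoids has more than $m/2+qm^\epsilon$ agreements, one of them splits more than $m^\epsilon$ pairs.

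Given $I$, run the supposed algorithm on the sample of Lemma 15, stopping it at its time bound. Apply Lemma 16 to each ellipsoid that it outputs, and accept if some count exceeds $m^\epsilon/2$. By Lemma 9, a satisfiable instance is accepted with probability at least $2/3$. By Lemma 15, an unsatisfiable one is accepted with probability at most $1/8$. Thus NP $\subseteq$ BPP, which implies NP=RP. ∎

All coordinates are multiples of $\eta$ of magnitude $O(R)$. Scaling by $1/\eta$ gives the polynomially bounded integers mentioned in Section 3.

**Proof of Theorem 5:** By Theorem 2 we may take $\gamma=1/10$. Choose constants $k$ and $N$ for which the bound in Lemma 14 is at most $\epsilon$. Let the sample contain one pair of twins for each of the $(66MN)^k$ outcomes of the procedure.

For a satisfiable instance the sample is separable, so the supposed algorithm finds an ellipsoid that splits more than $\epsilon m$ pairs. In the other case no ellipsoid splits more than $\epsilon m/2$ pairs. Lemma 16 distinguishes the two cases. ∎

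## 5 CUBES

The two lemmas of this section together prove Theorem 6.

### 5.1 AN APPROXIMATION ALGORITHM

We reduce the problem to satisfiability over ordered domains. We then play a random assignment off against an exact solution of the short clauses, in the spirit of Trevisan's work on satisfiable instances [16].

**Lemma 17** *Given a sample separable by a cube, one can find in polynomial time a cube that errs on at most $2m/11$ examples.*

**Proof:** We may assume that there are positive points. Let $\prod_i[l_i,h_i]$ be their bounding box, and let $r=\max_i(h_i-l_i)/2$. Any separating cube contains a cube of radius $r$ that contains this box. Hence some separating cube has radius $r$.

A cube of radius $r$ contains all the positive points exactly when its center satisfies $c_i\in J_i=[h_i-r,l_i+r]$ for every $i$. It excludes a point $x$ exactly when one of the *conditions* $c_i<x_i-r$ or $c_i>x_i+r$ holds, for some $i$. Since $J_i$ has length at most $2r$, at most one of the two conditions on coordinate $i$ can be satisfied in $J_i$.

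Replace $J_i$ by a finite set $D_i$. It consists of the endpoints of $J_i$, all numbers $x_i\pm r$ in $J_i$ for negative points $x$, and one point between each two consecutive such numbers. Some center in $\prod_iD_i$ still separates the sample.

While some negative example has exactly one satisfiable condition, restrict the relevant $D_i$ to that condition and discard the example. This preserves every separating center, and every remaining center excludes the discarded examples. At the end, each remaining negative example has at least two satisfiable conditions, on distinct coordinates.

Let $\pi_1$ be the fraction of the original sample that is positive. Let $\pi_2$ be the fraction that remains with exactly two satisfiable conditions, and $\pi_3$ the fraction that remains with more. Consider three cubes.

- A cube containing no sample point has error rate $\pi_1$.
- Choose each $c_i$ independently to be the minimum or the maximum of $D_i$, with equal probabilities. Each satisfiable condition holds with probability at least $1/2$. The method of conditional expectations gives error rate at most $\pi_2/4+\pi_3/8$.
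- Exclude all examples with two conditions by solving a 2-SAT instance. Its variables are the statements $c_i\ge v$ for $v\in D_i$. Besides the clauses for these examples, it has the implications between the statements and the unit clauses $c_i\ge\min D_i$. The instance is satisfiable, and a solution gives error rate at most $\pi_3$.

The best of the three has error rate at most
$$\frac2{11}\pi_1+\frac8{11}\Big(\frac{\pi_2}4+\frac{\pi_3}8\Big)+\frac1{11}\pi_3=\frac2{11}(\pi_1+\pi_2+\pi_3)\le\frac2{11}.$$
∎

### 5.2 A HARDNESS RESULT FOR CUBES

Let $I$ have $M$ clauses over $v_1,\dots,v_n$. For a clause $C$, let $x_C\in\mathbf R^n$ have $i$th coordinate $-1$ if $v_i\in C$, $1$ if $\bar v_i\in C$, and $0$ otherwise. Fix a constant $k$ with $2^{-k}\le\epsilon$. For each $y\in\{-1,1\}^k$, the sample contains

- $M$ copies of $(0,y)$, labeled 1, and
- eight copies of $(x_C,y)$, labeled 0, for every clause $C$.

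One ninth of the examples are positive.

**Lemma 18** *If $I$ is satisfiable, some cube of radius 1 contains all positive points, and all negative points are at distance 2 from its center. If every assignment violates at least a $1/8-\epsilon$ fraction of the clauses, no cube has agreement rate above $8/9+\epsilon$.*

**Proof:** For the first claim use the center $(s,0)$, where $s\in\{-1,1\}^n$ is a satisfying assignment, with 1 representing true.

For the second, write the cube as $Q'\times Q''\subseteq\mathbf R^n\times\mathbf R^k$. If it contains at most one distinct positive point, its agreement rate is at most $8/9+2^{-k}$. Otherwise its radius is at least 1 and $0\in Q'$. The $i$th side of $Q'$ then contains 0 and some $s_i\in\{-1,1\}$. Consequently $x_C\in Q'$ for every clause $C$ violated by $s$. If $Q''$ contains a fraction $\rho$ of $\{-1,1\}^k$, the agreement rate is at most
$$\frac\rho9+\frac89\Big(1-\rho\Big(\frac18-\epsilon\Big)\Big)\le\frac89+\epsilon .$$
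∎

Theorem 2 now gives the hardness statement of Theorem 6.

## 6 COMPUTATIONAL ASPECTS OF MODEL SELECTION

Our constructions show that a class can fit the data exactly and still be the wrong class to search. Every sample in Section 5.2 is separated by a hyper-rectangle, and also by a Euclidean ball centered at the origin. Every sample in Section 4, whether or not $I$ is satisfiable, is separated by the convex body
$$\Big\{x:\tfrac12\|x-c\|_p^p+\tfrac12\|x+c\|_p^p\le kn+R\Big\},\qquad c=(1,\dots,1,0).$$
This follows from the computation in Lemma 9. For $p=2$, the parallelogram law makes this body a ball. For the other exponents, no polynomial number of ellipsoids can be used efficiently in its place.

**Corollary 19** *Let $p\ne2$ be finite and let $Q$ be a polynomial. Unless NP=RP, no polynomial time algorithm PAC learns $\ell_p$ balls in $\mathbf R^d$ to error $1/2-1/Q(d)$ using Boolean functions of $Q(d)$ $\ell_p$ ellipsoids.*

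**Proof:** Run the learner on the uniform distribution over the sample of Lemma 15, with $\epsilon=1/2$. If it succeeds, one of its ellipsoids splits at least $m/Q(d)^2$ pairs. Since $d=O(M^3)$ independently of $a$, this exceeds $\sqrt m$ for large $a$. Conclude as in the proof of Theorem 4. ∎

For even $p$, the same balls are efficiently learnable with a different hypothesis class, namely half-spaces over the $pd$ features $x_i^j$, $1\le j\le p$.

Ben-David, Eiron and Long show that a margin condition makes Euclidean balls easy to fit [1, Claim 24]. We finish by proving an approximate analogue for every finite $p$, using randomized rounding of a linear program.

**Proof of Theorem 7:** We may assume that there is a positive point, and translate it to the origin. The unknown center then has norm at most 1. Round its coordinates toward zero to multiples of $\mu/(4d)$, obtaining $c^\circ$. Put $\theta=(1+\mu/2)^p$. Then $\|x-c^\circ\|_p^p$ is at most $\theta-\mu/4$ on positive points, and at least $\theta+\mu/4$ on negative points.

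Let $\tau\le1/2$ be a small positive rational constant. At most $\tau^{-p}$ coordinates of $c^\circ$ lie outside $[-\tau,\tau]$. So we can list $(d/\tau)^{O(\tau^{-p})}$ cubes of side $2\tau$, one of which contains $c^\circ$.

For each listed cube, seek a product distribution over its grid points $c$ such that $\mathbf E\|x-c\|_p^p$ is at most $\theta-\mu/8$ on positive points and at least $\theta+\mu/8$ on negative points. This is a linear program in the $d$ marginal distributions. For a cube containing $c^\circ$ it is feasible with slack $\mu/8$, so its coefficients may be rounded to rationals. Take any solution for any cube, draw $c$, and output the ball of radius $1+\mu/2$ around $c$.

Fix an example $x$, and let $Y_i=|x_i-c_i|^p$ and $Y=\sum_iY_i$. The value $|x_i-c_i|$ lies in an interval $[a_i,a_i+2\tau]$ with $a_i\ge0$ and $a_i^p\le\mathbf EY$. So $Y_i$ lies in an interval of length at most
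$$2\tau p(a_i+1)^{p-1}\le2^pp\tau(1+\mathbf EY).$$
The variance of a nonnegative variable is at most its mean times the length of its range. By independence,
$$\operatorname{Var}Y\le2^pp\tau(1+\mathbf EY)^2 .$$
Since $|\mathbf EY-\theta|\ge\mu/8$ and $\theta\le2^p$, we have $1+\mathbf EY\le2^{p+5}|\mathbf EY-\theta|/\mu$. By Chebyshev's inequality, $x$ is misclassified with probability at most $2^{3p+10}p\tau/\mu^2$. This is at most $\epsilon$ for a suitable $\tau$. ∎

The samples of Theorem 4 have a known radius and an inverse polynomial margin. Hence, for $p\ne2$ and $\epsilon<1/4$, the running time in Theorem 7 cannot be made polynomial in $1/\mu$ unless NP=RP.

## 7 CONCLUSION

On separable data, the agreement rate that can be guaranteed efficiently with $\ell_p$ balls is 1 for $p=2$, is $1/2$ for every other finite rational $p$, and lies strictly between these values for $p=\infty$.

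We have not determined the exact constant for cubes within $[9/11,8/9]$. We also do not know whether Theorem 4 holds under the assumption P$\ne$NP alone. Finally, our lower bounds concern hypotheses built from ellipsoids. Whether $\ell_1$ balls, whose VC dimension is $O(d\log d)$ [2], can be learned in polynomial time with unrestricted hypotheses remains open to us. Even simple circuits can be hard to learn in that sense under cryptographic assumptions [5], but our reduction gives no such evidence for balls.
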